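# THE DISCRETIZED PURSUIT AUTOMATON WITH MANY ACTIONS: A CUBE-ROOT LAW AND A LIMIT SHAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Discretized Pursuit Linear Reward-Inaction ($DPL_{RI}$) automaton with $r$ actions and resolution $n$ stores its probability vector as $N=rn$ chips in $r$ piles, and its update is a relative of Bulgarian solitaire. We ask what this vector looks like while the automaton is learning.

We let $r\to\infty$ with $\ln^3r\le n=o(r)$, try each action $M$ times at the outset, and break ties by a fixed order. The reward probabilities stay away from 0 and 1, and the best exceeds the others by a fixed $h$. With probability at least $1-e^{-Mh^2/2}-o(1)$, the best action is the first to reach a prescribed probability $\theta<1$, and it takes $\Theta(r^{4/3}n^{1/3})$ iterations to do so. Until then, apart from a short transient, $N^{1/3+o(1)}$ actions have non-zero probability.

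When the inferior actions share one reward probability, we also find the **limit shape** of the vector. From the end of the transient until every action has been penalized, the non-zero probabilities follow a half-normal law. If moreover $M=1$ and $n\le r^{1/3}$, we obtain the limiting accuracy and the exact leading constant in the convergence time of accurate runs.

## I. INTRODUCTION

A learning automaton repeatedly chooses one of $r$ actions, receives a random reward or penalty, and tries to find the action most likely to be rewarded. Two devices are widely used to speed this up. One confines the action probabilities to a finite grid [13]. The other steers them by running estimates of the reward probabilities [14]. Oommen and Lanctôt [10] combined the two in the $DPL_{RI}$ scheme, and observed that integer counters suffice to implement it.

Later theory has concerned ε-optimality and upper bounds on the time needed to attain a given accuracy. Rajaraman and Sastry [12] gave a finite-time analysis. Martin and Tilak [8] identified a gap in the early convergence proofs, and Zhang and co-authors supplied new proofs and bounds for the discretized scheme [15, 16]. These arguments take the resolution $n$ so large that every action is tried many times before its initial probability runs out. An action that is not pursued receives only $O(n/r)$ trials in this way, so they do not apply when $n=o(r)$. Large action sets have instead been treated by changing the architecture, as in [9].

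In this paper we keep the original scheme and study its counters. Viewed as piles of chips, they obey a simple rule: on a reward, every other non-empty pile hands one chip to the action with the highest estimate. How many piles does this rule keep alive, and what are their sizes?

The answer can be guessed as follows. Suppose that $c$ piles are non-empty and that a new action takes the lead with an empty pile. After $\lambda$ rewards it has about $c\lambda$ chips, and it has been tried about $c\lambda^2/N$ times. An overrated leader must be tried before it is exposed, so $c\lambda^2\approx N$. The $c$ piles left by such leaders hold all the chips, so $c^2\lambda\approx N$. Hence $c\approx\lambda\approx N^{1/3}$.

We prove this under the assumptions of Section I.1, chief of which are $\ln^3r\le n=o(r)$, a fixed gap, and a fixed order for breaking ties.

- Theorem 1 covers every such environment. Except with probability $e^{-Mh^2/2}+o(1)$, the cube-root law holds up to a logarithm, and the best action reaches a fixed probability $\theta<1$ in $\Theta(r^{4/3}n^{1/3})$ iterations. Thus a polylogarithmic resolution suffices for any fixed accuracy, with $M$ independent of $r$.
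- Theorem 2 treats equal inferior reward probabilities. After a transient, and while an unpenalized action remains, the profile of the piles is a complementary error function, with uniform error $N^{-1/6}$ up to logarithms.
- Theorem 3 specializes further to $M=1$ and $n\le r^{1/3}$. It gives the limiting accuracy, and the time in which accurate runs reach probability exactly one.

To our knowledge, neither these exponents nor a limit shape have been obtained before for a pursuit automaton. The sequential discarding of actions that we encounter resembles the strategies studied for bandits with very many arms [2, 3]. Here, however, a discarded action continues to be tried until its pile has drained, and this determines the speed of the scheme.

### I.1 Fundamentals

The actions are $\alpha_1,\dots,\alpha_r$. The successive responses to $\alpha_i$ are independent, and each is a reward with probability $d_i$. We regard these $r$ independent sequences as drawn in advance. The **estimate** of an action is the fraction of its trials that were rewarded. The **leader** is the action with the largest estimate.

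We let $r\to\infty$ and assume the following, where $M\ge1$, $\kappa>0$ and $h>0$ are fixed.

- **(A1)** Each action is tried $M$ times before the first iteration. Ties between estimates go to the smaller index.
- **(A2)** All $d_i$ lie in $[\kappa,1-\kappa]$, and the best action $\alpha_b$ satisfies $d_b\ge d_i+h$ for all $i\ne b$.
- **(A3)** $n\ge\ln^3r$ and $n/r\to0$.

The experiments in [10] use $M=10$; no tie rule is specified there.

We write $N=rn$ and $\Lambda=\ln N$. The letter $C$ denotes constants that depend only on the fixed parameters, and $\tilde O(x)$ denotes a quantity bounded in absolute value by $C\Lambda^Cx$. "With high probability" (w.h.p.) means with probability tending to 1. Inequalities are asserted for large $r$.

### I.2 Learning Criteria

For $1/2<\theta\le1$, let $T_\theta$ be the first iteration after which some action has probability at least $\theta$. A run is **accurate** if that action is $\alpha_b$. The two criteria used in [10] correspond to $\theta=0.99$ and $\theta=1$.

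## II. BULGARIAN SOLITAIRE

In Bulgarian solitaire, $N$ chips lie in piles, and a move takes one chip from each pile to form a new pile. The game ends in a cycle of nearly triangular configurations with about $\sqrt{2N}$ piles [4]. Popov [11] found a triangular limit shape for a random version. Eriksson, Jonsson and Sjöstrand [6] found an exponential shape when piles lose chips in proportion to their size.

The variant closest to our problem is the Austrian solitaire of Akin and Davis [1]. There the chips accumulate in a bank, from which piles of a prescribed size are dealt. In the $DPL_{RI}$ scheme the leader plays the part of the bank. No size is prescribed, because the leader's own pile determines how soon it will be tried and deposed.

## III. THE $DPL_{RI}$ AUTOMATON AS A SOLITAIRE

Let $k_i=Np_i$, where $p_i$ is the probability of choosing $\alpha_i$. The scheme of [10] then reads as follows.

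**ALGORITHM $DPL_{RI}$**

Initially $k_i=n$ for all $i$. At each iteration:

**Step 1:** Let $\alpha_m$ be the leader. Select an action, taking $\alpha_i$ with probability $k_i/N$.

**Step 2:** If the response is a reward, transfer one chip to pile $m$ from every other non-empty pile.

**Step 3:** Update the estimate of the selected action.

**END ALGORITHM $DPL_{RI}$**

A rewarded iteration is a **move**, and $\alpha_m$ is its **recipient**. We write $k_i(s)$ for the pile after move $s$. **Round** $s$ consists of the iterations after move $s$, up to and including move $s+1$. A round has mean length at most $1/\kappa$. Hence, given the past,
$$\Pr\{\alpha_i\text{ is selected in round }s\}\le \frac{k_i(s)}{\kappa N}.\tag{1}$$
Also, w.h.p. the first $S$ moves take at most $2S/\kappa$ iterations for every $S\ge n$.

An action is **live** if its pile is non-empty, **perfect** if it has never been penalized, and **young** if it has had fewer than $\Lambda^2$ trials. At a move, the last two terms refer to the situation before Step 3. The **survey** is the initial period during which a perfect action exists. Our statements about the piles will start at move
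$$s_*=\lceil r\sqrt n\,\ln^2r\rceil=o(rN^{1/3}).$$

## IV. PROOF OF THE CUBE-ROOT LAW

We use the Azuma-Hoeffding inequality for martingales with bounded or sub-Gaussian increments. We also use the maximal form of Hoeffding's inequality [7]. If $\bar X_z$ is the average of the first $z$ responses to $\alpha_i$, then
$$\Pr\{\bar X_z\ge d_i+\eta\text{ for some }z\ge z_0\}\le e^{-2z_0\eta^2},\tag{2}$$
and likewise for deviations below $d_i$. Our first lemma is also standard.

**Lemma 1**

Let $X_t,X'_t\in[0,1]$ be revealed at step $t$ and have equal conditional means given the earlier steps. With probability at least $1-e^{-x}$,
$$\sum_{t\le T}X_t\le4\Big(\sum_{t\le T}X'_t+x\Big)\quad\text{for all }T.$$

**Proof :**

We have $e^{X/4-X'}\le(1+X/2)(1-X'/2)\le1+(X-X')/2$. Thus $\exp\sum_t(X_t/4-X'_t)$ is a supermartingale starting from 1, and it reaches $e^x$ with probability at most $e^{-x}$. ●●●

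The next lemma says that an action cannot hold many chips for long and remain young. Put
$$A=8N\Lambda^2,\qquad K_1=9\Lambda r\sqrt n.$$
By (A3), $K_1=o(N)$.

**Lemma 2**

W.h.p. the following hold for all $i$ and $s$.

(a) If $\alpha_i$ is young at move $s$, then $\sum_{s'<s}k_i(s')\le A$.

(b) If $\alpha_i$ is young at move $s$, then $k_i(s)<K_1$.

(c) If $\alpha_i$ is not young, its estimate is within $\min(\kappa,h)/4$ of $d_i$. In particular, perfect actions are young.

**Proof :**

For (a), apply Lemma 1 to $p_i$ and the indicator that $\alpha_i$ is selected, with $x=\Lambda^2$. Each round contains at least one iteration, and $re^{-\Lambda^2}\to0$. Part (c) follows from (2).

For (b), let $1\le\gamma\le N$, $K=9\Lambda\sqrt{\gamma N}$ and $j=\lfloor K/(2\gamma)\rfloor$. Suppose that $k_i(s)\ge K$, that $s\ge j$, and that each of the last $j$ moves transferred at most $\gamma$ chips. Then
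$$k_i(s-1)+\dots+k_i(s-j)\ge \frac{jK}{2}\ge \frac{K^2}{8\gamma}>A,\tag{3}$$
so $\alpha_i$ is not young. Now take $\gamma=r$, so that $K=K_1$. No move transfers more than $r$ chips, and $s\ge j$ follows from $k_i(s)\le n+rs$. ●●●

We now bound the rate at which piles are created. Put
$$\ell=\lceil5\Lambda\sqrt N\rceil,\qquad q=\lceil N^{2/3}/\ell\rceil,\qquad L=q\ell,$$
so that $\ell^2/2>A$ and $L\sim N^{2/3}$. A **window** consists of the moves $s_0+1,\dots,s_0+2L$ and the rounds leading to them. We cut it into $2q$ **blocks** of $\ell$ moves. A **birth** is a move whose recipient has had an empty pile since the start of the current block.

**Lemma 3**

W.h.p. every window with $s_0\le N^2$ contains at most $CN^{1/3}$ births.

**Proof :**

Let $s<s'$ be successive births in one block, with recipients $\alpha_i$ and $\alpha_{i'}$. The estimate of $\alpha_{i'}$ is unchanged between them, since its pile is empty. Yet it ranks below $\alpha_i$ at move $s$ and above it at move $s'$. Therefore $\alpha_i$ is selected in one of the rounds $s,\dots,s'-1$.

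Call the birth at $s$ *quick* if its recipient $\alpha_i$ is selected in a round $s''$ of the same block for which
$$k_i(s)+\dots+k_i(s'')\le\kappa N/2.$$
By (1), a birth is quick with conditional probability at most $1/2$. By the preceding paragraph, its status is known by the time of the next birth. Hence, except with probability $e^{-J/8}$, at most $3J/4$ of the first $J$ births in the window are quick.

Consider a birth at $s$ that is neither quick nor the last of its block, and let $s'$ be the next birth. Then $k_i(s)+\dots+k_i(s'-1)>\kappa N/2$, so one of two things happens.

- The pile reaches $3L$ before move $s'$. It then holds at least $L$ chips until the window ends. Such births have distinct recipients, so there are at most $N/L$ of them.
- We have $s'-s>\kappa N/(6L)$. There are at most $12L^2/(\kappa N)$ such births.

Thus at most $2q+N/L+12L^2/(\kappa N)=O(N^{1/3})$ births are not quick. Take $J$ to be a sufficiently large multiple of $N^{1/3}$ and sum the exceptional probabilities over $s_0$. ●●●

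Call a move **regular** if its recipient is young or is $\alpha_b$. Put $s_1=3L+\lceil K_1\rceil$, and note that $s_1=o(s_*)$.

**Lemma 4**

There is $K_2=O(\Lambda N^{2/3})$ such that, w.h.p., the following hold whenever $s\le N^2$ and the first $s$ moves are regular.

(a) If $s\ge2L$, at most $CN^{1/3}$ actions are live after move $s$.

(b) If $s\ge s_1$, every action that has been a recipient only while young has $k_i(s)<K_2$.

**Proof :**

(a) Consider the window ending at $s$, and the inferior actions that are live at its end. By Lemma 3, at most $CN^{1/3}$ of them had a birth in the window. At most $N/L$ received nothing in its second half, since each of these held more than $L$ chips at the midpoint. We claim that at most one other exists.

Any other such action is young throughout the first half, because it is a recipient later. It is live at every block boundary, because it has no birth. It is therefore a recipient in every block of the first half: otherwise its piles over that block would sum to more than $\ell^2/2>A$, contrary to Lemma 2(a). On the other hand, it is selected in fewer than $\Lambda^2$ of these $q$ blocks.

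Since $q>2\Lambda^2$, two such actions would share a block in which both are recipients and neither is selected. This is impossible, as their relative rank is constant in that block.

(b) Apply (3) with $\gamma$ equal to the bound in (a), and put $K_2=9\Lambda\sqrt{\gamma N}$. Here $j<L$. Hence from move $3L$ onwards a young recipient has fewer than $K_2$ chips after the move. A pile covered by (b) that receives nothing after move $3L$ is empty by move $s_1$, by Lemma 2(b). ●●●

**Theorem 1**

Assume (A1)–(A3) and fix $\theta\in(1/2,1)$. With probability at least $1-e^{-Mh^2/2}-o(1)$, all of the following hold.

(i) The run is accurate.

(ii) $C^{-1}r^{4/3}n^{1/3}\le T_\theta\le Cr^{4/3}n^{1/3}$.

(iii) From move $s_*$ until $T_\theta$, the number of live actions lies between $N^{1/3}/(C\ln N)$ and $CN^{1/3}$.

**Proof :**

By (2), with probability at least $1-e^{-Mh^2/2}$ the estimate of $\alpha_b$ always exceeds $d_b-h/2$. We work on this event and on those of Lemmas 2–4. By Lemma 2(c), every move is regular. By Lemma 2(b), no inferior pile ever reaches $K_1=o(N)$. This gives (i) once $T_\theta$ is shown to be finite.

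*Lower bound.* W.h.p. at least $\kappa^Mr/2$ actions are initially perfect. Only $O(n)=o(r)$ actions are selected or are recipients during the first $n$ moves. So at least $\kappa^Mr/3$ actions are perfect and have empty piles after move $n$.

Until each of these has been a recipient, the leader is perfect and hence young, and all piles are below $K_1$. Tile the moves after $n$ by windows. Each of these actions needs a birth, so by Lemma 3 this takes at least $r/(CN^{1/3})$ windows, that is, at least $rN^{1/3}/C$ moves.

*Upper bound.* Let $V=\sum_{i\ne b}k_i^2$. Suppose that a move transfers $c$ chips to $\alpha_m$. Each inferior donor lowers $V$ by $2k_i-1\ge k_i$, and an inferior recipient raises it by $2ck_m+c^2$. After move $2L$, and up to move $N^2$, we have $c\le CN^{1/3}$. So while $k_b<\theta N$, the change in $V$ is at most
$$-\tfrac12(1-\theta)N+CN^{4/3}\,p_m\mathbf 1\{m\ne b\}.$$
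At move $2L$ we have $V\le NK_1$. Hence, if $\theta$ has not been reached by move $S\le N^2$,
$$\tfrac12(1-\theta)(S-2L)\le K_1+CN^{1/3}\sum p_m\mathbf 1\{m\ne b\},\tag{4}$$
where we have enlarged the sum to run over all iterations.

By Lemma 1 this sum is w.h.p. at most $4(R+r)$, where $R$ counts the selections of an inferior leader. The estimate of such a leader $\alpha_i$ is at least $d_i+h/2$. Thus $R\le\sum_{i\ne b}R_i$, where $R_i$ counts the $z$ for which the first $z$ responses to $\alpha_i$ average at least $d_i+h/2$. The $R_i$ are independent, and $\Pr\{R_i\ge z\}\le e^{-zh^2/2}$ by (2). By Chebyshev's inequality, $R\le Cr$ w.h.p.

Now (4) gives $S\le CrN^{1/3}$, which is less than $N^2$. Since $rN^{1/3}=r^{4/3}n^{1/3}$, this proves (ii).

Finally, before $T_\theta$ the inferior piles hold more than $(1-\theta)N$ chips. Part (iii) therefore follows from Lemma 4. ●●●

## V. THE LIMIT SHAPE AND THE EXACT CONVERGENCE TIME

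In this section $d_i=d$ for all $i\ne b$, where $0<d<d_b<1$ are fixed and $h=d_b-d$. Put
$$a=\frac{1-d}{d},\qquad u_*=\Big(\frac{\pi a}{2}\Big)^{1/3},\qquad \varepsilon=N^{-1/3}.$$
The **profile** after move $s$ is
$$F_s(x)=\varepsilon\,\#\{i:k_i(s)>xN^{2/3}\},\qquad x\ge0.$$
Since there are $N$ chips, $\int_0^\infty F_s(x)\,dx=1$.

Let $s_e$ be the last move of the survey. During the survey the leader is the perfect action of smallest index, and it leads until it is selected and penalized. We call this period its **reign**. Thereafter its pile loses one chip per move, for as long as it is non-empty and the survey lasts.

Number the reigns that begin after move $n$. The $j$th starts from an empty pile and comprises the moves $\sigma_j+1,\dots,\sigma_{j+1}$. While it lasts, the piles evolve deterministically from move to move.

The leader $\alpha_m$ survives a round if a reward occurs before $\alpha_m$ is penalized. This has probability $e^{-H}$, where
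$$H=\ln\Big(1+\frac{(1-d_m)p_m}{\bar d}\Big),\qquad \bar d=\sum_ip_id_i.\tag{5}$$
We may therefore attach to the reigns independent exponential variables $E_j$ of mean 1, with $E_j$ independent of the history before reign $j$. The reign ends in the first round in which its accumulated $H$ reaches $E_j$.

W.h.p. all recipients in the survey are young. Each is then a recipient at most $K_1$ times, so $s_e\le rK_1=o(N^2)$ and Lemmas 3 and 4 apply. Between moves $s_1$ and $s_e$ we thus have, w.h.p.:

- **(F1)** Every pile is below $K_2$.
- **(F2)** The number of live actions lies between $1/(C\Lambda\varepsilon)$ and $U/\varepsilon$, for a constant $U$.
- **(F3)** Every reign lasts $\tilde O(1/\varepsilon)$ moves, and at most $C/\varepsilon$ reigns begin in any $2L$ moves.

Also, w.h.p. every $E_j$ is at most $2\Lambda$.

Rescale time by $v=\varepsilon^2s$, and put $v_j=\varepsilon^2\sigma_j$. Let $u_j=F_{\sigma_j}(0)$, and let $u(v)=u_j$ for $v_j\le v<v_{j+1}$. Finally, define
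$$\nu(u)=\sqrt{2au/\pi},\qquad \xi_j=2\sqrt{E_j/\pi},\qquad Y_j=\sqrt{2u_jE_j/a}.$$
The $\xi_j$ are independent and sub-Gaussian, with mean 1.

**Lemma 5**

W.h.p. the number of live actions changes by $\tilde O(1)$ during every reign with $\sigma_j\ge s_1+2K_2$. Unless it is the reign of $\alpha_b$, its length and its final pile $k^{(j)}$ satisfy
$$\nu(u_j)(v_{j+1}-v_j)=\varepsilon\xi_j+\tilde O(\varepsilon^2),\qquad \varepsilon^2k^{(j)}=Y_j+\tilde O(\varepsilon).\tag{6}$$

**Proof :**

We first show that few piles run out together. Fix an interval $I$ of $\lceil1/\varepsilon\rceil$ moves after move $s_1+2K_2$. The pile of reign $j$ is due to run out at move $\sigma_{j+1}+k^{(j)}$.

Condition on the start of a reign at which all piles are below $K_2$. While the leader's pile is below $K_2$, the quantity $s+k_m(s)$ increases by at least $N/K_2$ per move. It therefore lies in $I$ for only $\tilde O(1)$ moves. By (1), the reign ends after any one of these with probability $\tilde O(\varepsilon)$. So with conditional probability $\tilde O(\varepsilon)$ the reign leaves a pile below $K_2$ that is due to run out in $I$.

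Only reigns beginning within $2K_2$ moves of $I$ can contribute, and by (F3) there are $\tilde O(1/\varepsilon)$ of them. Apply Lemma 1 to these events and their conditional probabilities, with $x=\Lambda^2$, and take a union bound over $I$. W.h.p. only $\tilde O(1)$ piles run out in each such interval of the survey. With (F3), this proves the first assertion.

After $i$ moves of reign $j$, the leader consequently has $(iu_j/\varepsilon)(1+\tilde O(\varepsilon))$ chips. By (F1), $p_m=\tilde O(\varepsilon)$ and $\bar d=d+\tilde O(\varepsilon)$. For an inferior leader, (5) shows that the accumulated $H$ is
$$\tfrac12au_j\varepsilon^2\,i(i+1)\,(1+\tilde O(\varepsilon)).$$
The reign thus lasts $\varepsilon^{-1}\sqrt{2E_j/(au_j)}+\tilde O(1)$ moves, and (6) follows. ●●●

We can now express the profile in terms of the past values of $u$. Put $w=\Lambda^2$ and
$$G(u,y)=e^{-ay^2/(2u)},\qquad\Gamma(u,y)=\nu(u)G(u,y)\qquad(y\ge0),$$
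with $G=1$ for $y<0$. Given the history before reign $j$, the probability that $Y_j>y$ is $G(u_j,y)$.

**Lemma 6**

W.h.p., for all $s_1+3wN^{2/3}\le s\le s_e$ and all $x\ge0$,
$$F_s(x)=\int_0^w\Gamma\big(u(v-y),\,y+x\big)\,dy+\tilde O(\sqrt\varepsilon),\qquad v=\varepsilon^2s.\tag{7}$$

**Proof :**

For $x>w$ the left side vanishes by (F1), and the integral is negligible by (F2). So let $x\le w$.

All sums below run over the reigns with $v-w\le v_j<v$. There are $\tilde O(1/\varepsilon)$ of these, and they account for every live pile. Put
$$Q(x)=\varepsilon\sum\mathbf 1\{Y_j>v-v_j+x\}.$$
Set aside the current reign and that of $\alpha_b$. Then (6) and (F3) give, for some $\delta=\tilde O(\varepsilon)$,
$$Q(x+\delta)-2\varepsilon\le F_s(x)\le Q(x-\delta)+2\varepsilon.\tag{8}$$

Write $G_j=G(u_j,v-v_j+x)$, which is known at the start of reign $j$. Both $Q(x)-\varepsilon\sum G_j$ and $\varepsilon\sum(\xi_j-1)G_j$ are sums of martingale differences. Stop them after the deterministic number $\tilde O(1/\varepsilon)$ of terms allowed by (F3). The Azuma-Hoeffding inequality makes both $\tilde O(\sqrt\varepsilon)$ w.h.p., simultaneously for all $s\le N^2$ and all multiples $x$ of $\varepsilon$ in $[-1,w+1]$. For such $x$, (6) yields
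$$Q(x)=\sum(v_{j+1}-v_j)\,\nu(u_j)\,G_j+\tilde O(\sqrt\varepsilon).$$

By (F2), $G(u_j,\cdot)$ has Lipschitz constant $\tilde O(1)$. Since $Q$ is monotone, the last formula extends to the intermediate values of $x$, and the shifts in (8) alter the sum by $\tilde O(\varepsilon)$. For $x\ge0$ this sum is a Riemann sum of mesh $\tilde O(\varepsilon)$ for the integral in (7). ●●●

Setting $x=0$ in (7) gives a delay equation for $u$. Up to the error term, every constant solves it, and the conservation of chips must select the right one. Delay equations of this kind were studied by Cooke and Yorke [5]. We need an estimate that prevents the errors from accumulating, and we obtain it by subtracting a multiple of the conserved quantity, in the manner of Doeblin's argument for Markov chains.

**Theorem 2**

Assume (A1)–(A3), with $d_i=d$ for all $i\ne b$ and with $d$ and $d_b$ fixed. W.h.p.,
$$\max_{s_*\le s\le s_e}\ \sup_{x\ge0}\ \Big|F_s(x)-u_*\operatorname{erfc}\Big(\frac{u_*x}{\sqrt\pi}\Big)\Big|\le N^{-1/6}(\ln N)^C,$$
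where $\operatorname{erfc}(z)=\frac2{\sqrt\pi}\int_z^\infty e^{-y^2}dy$. In particular, $(u_*+o(1))N^{1/3}$ actions are live throughout this period. W.h.p. the number of iterations in the survey is
$$(1+o(1))\,\frac{d^M\,u_*}{1-d}\;r^{4/3}n^{1/3}.$$

**Proof :**

Let $\bar\Gamma(u,y)=\int_y^\infty\Gamma(u,z)\,dz$. Direct integration gives
$$\int_0^\infty\Gamma(u,y)\,dy=u,\qquad\int_0^\infty\bar\Gamma(u,y)\,dy=(u/u_*)^{3/2}.\tag{9}$$
For $u\le U$, the parts of these integrals beyond $w$ are smaller than any power of $\varepsilon$.

Use (7) at $x=0$, where $F_s(0)=u(v)+\tilde O(\varepsilon)$ by Lemma 5. Also integrate (7) over $0\le x\le w$. This gives
$$u(v)=\int_0^w\Gamma(u(v-y),y)\,dy+\tilde O(\sqrt\varepsilon),\tag{10}$$
$$1=\int_0^w\bar\Gamma(u(v-y),y)\,dy+\tilde O(\sqrt\varepsilon).\tag{11}$$

With $\phi(z)=(1+z^2)e^{-z^2/2}$, we have
$$\partial_u\Gamma(u,y)=\frac{\nu(u)}{2u}\,\phi\big(y\sqrt{a/u}\big),\qquad\int_z^\infty\phi\le(z+\sqrt{2\pi})e^{-z^2/2}\le4\phi(z).$$
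Hence $\partial_u\bar\Gamma\le4\sqrt{u/a}\;\partial_u\Gamma$. Put $\rho=\frac14\sqrt{a/U}$, having enlarged $U$ so that $\rho<u_*<U$. Then $\Gamma-\rho\bar\Gamma$ is non-decreasing in $u$ on $[0,U]$, where we set both kernels to 0 at $u=0$.

Subtract $\rho$ times (11) from (10). Suppose that $u_-\le u\le u_+$ on $[v-w,v]$, where $0\le u_-\le u_*\le u_+\le U$. Monotonicity and (9) give
$$f(u_-)-\tilde O(\sqrt\varepsilon)\le u(v)\le f(u_+)+\tilde O(\sqrt\varepsilon),\qquad f(z)=z-\rho\big((z/u_*)^{3/2}-1\big).$$
Now $z^{3/2}\ge z$ for $z\ge1$, and $z^{3/2}\le z$ for $z\le1$. Therefore
$$|u(v)-u_*|\le\Big(1-\frac{\rho}{u_*}\Big)\sup_{[v-w,v]}|u-u_*|+\tilde O(\sqrt\varepsilon).$$

Iterating $O(\Lambda)$ times shows that $u=u_*+\tilde O(\sqrt\varepsilon)$ from move $s_1+O(\Lambda^3N^{2/3})$ to the end of the survey. This starting point is $o(s_*)$. Substitution in (7) gives the stated profile, because $a/(2u_*)=u_*^2/\pi$ and so
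$$\int_x^\infty\Gamma(u_*,y)\,dy=u_*\operatorname{erfc}(u_*x/\sqrt\pi).$$

For the duration, note that w.h.p. $(d^M+o(1))r$ actions are perfect after move $n$, and each has one reign. By Lemma 3, only $O(\varepsilon s_*)=o(r)$ of these reigns begin before move $s_*$. For the others we use (6), the law of large numbers for the $\xi_j$, and the identity $1/\nu(u_*)=u_*/a$. We obtain
$$s_e=(1+o(1))\,d^M\,\frac{u_*}{a}\,rN^{1/3}.$$
Throughout the survey $k_b<K_1=o(N)$, so each iteration is a move with probability $d+o(1)$. Dividing by $d$ and using $ad=1-d$ completes the proof. ●●●

With one initial trial per action, the survey accounts for nearly all of an accurate run. This remains so under the strict criterion $\theta=1$.

**Theorem 3**

In the setting of Theorem 2, let $M=1$ and $n\le r^{1/3}$. The probability that $\alpha_b$ is the first action to reach probability one tends to $d_b$. Conditionally on this event,
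$$\frac{T_1}{r^{4/3}n^{1/3}}\ \longrightarrow\ \Big(\frac\pi2\Big)^{1/3}\Big(\frac d{1-d}\Big)^{2/3}\quad\text{in probability.}$$

**Proof :**

Until $\alpha_b$ first leads, its probability is at most $1/r$, and it is zero after move $n$. So $\alpha_b$ is selected before it first leads with probability $O(n/r)\to0$. If its initial trial is a penalty, then w.h.p. its estimate stays at 0 and it never leads.

Suppose from now on that this trial is a reward, which has probability $d_b$. By Theorem 2, it suffices to show that w.h.p. the run is accurate and ends within $o(rN^{1/3})$ moves after the survey. It cannot end during the survey, when all piles are below $K_1$.

*Accuracy.* Put $g=(N/K_1)^{1/4}$, which tends to infinity. Each move of the survey transfers at least $g^4-1$ chips. By (1), the probability that $\alpha_b$ is selected in its reign before its pile exceeds $g\sqrt N$ is $O(g^{-2}+g/\sqrt N)+o(1)$. So w.h.p. its pile does exceed $g\sqrt N$.

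For the next $\lfloor g\sqrt N/2\rfloor$ moves this pile exceeds $g\sqrt N/2$, so no other action has probability one. By Lemma 1 with $x=g$, w.h.p. $\alpha_b$ has had at least $g$ trials when these moves end. By (2), w.h.p. its estimate then stays above $d_b-h/2$. Every later inferior recipient is therefore young, and by Lemma 2(b) it cannot collect all the chips.

*The remaining contenders.* Put $s_2=s_e+\lceil g\sqrt N\rceil+\ell$. By Lemma 2(a), an action whose pile reached $\ell$ during the survey is no longer young after move $s_2$. An action whose estimate is 0 after move $n$ is never selected again. So an inferior recipient after move $s_2$ belongs to one of three groups.

- It was selected or was a recipient during the first $n$ moves. There are $O(n)$ such actions.
- Its reign began between moves $n$ and $s_*$. There are $O(\varepsilon s_*)$ such actions.
- Its reign began later and left fewer than $\ell$ chips. By (6) this requires $E_j=\tilde O(\varepsilon)$, so w.h.p. there are $\tilde O(\varepsilon r)$ such actions.

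In all there are $\tilde O(B)$ contenders, where $B=r^{2/3}n^{1/6}$.

*Changes of leader.* Consider the $\lfloor rN^{1/3}\rfloor$ moves after $s_2$. The leader can change only when the old or the new leader is selected. Young contenders are selected $\tilde O(B)$ times in all.

If a selection of $\alpha_b$ changes the leader, its estimate touches or crosses a fraction $y\in[0,1]$ with denominator below $\Lambda^2$. After $z$ trials, this requires its number of rewards to be within 1 of $zy$. For each of the $\tilde O(1)$ fractions, the binomial probability of this event is $O(z^{-1/2})$. Summing over $z\le CrN^{1/3}$ gives $\tilde O(B)$. By Markov's inequality, there are w.h.p. $\tilde O(B)$ changes of leader altogether.

*The remaining time.* The moves with an inferior recipient thus form $\tilde O(B)$ stretches, each with a single recipient. Each such move transfers at least one chip. A stretch of $\lambda$ moves therefore contributes at least $\lambda(\lambda-1)/2$ to its recipient's sum in Lemma 2(a). Hence $\sum\lambda(\lambda-1)=\tilde O(BA)$, and the Cauchy-Schwarz inequality gives $\sum\lambda=\tilde O(B\sqrt N)$.

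Each of these moves takes at most one chip from $\alpha_b$. Every other move gives it at least one, until it has them all. So $k_b=N$ within
$$N+\tilde O(B\sqrt N)=rn+\tilde O(r^{7/6}n^{2/3})$$
moves of $s_2$. For $n\le r^{1/3}$ this is $o(rN^{1/3})$, as is $s_2-s_e$. ●●●

## VI. CONCLUSIONS

When the actions far outnumber the resolution, the $DPL_{RI}$ automaton inspects them in turn. Under (A1)–(A3), on the event of Theorem 1, it keeps about $N^{1/3}$ actions live and needs order $r^{4/3}n^{1/3}$ iterations to reach a fixed probability below one. With equal inferior reward probabilities, its profile during the survey is $u_*\operatorname{erfc}(u_*x/\sqrt\pi)$. Both the exponent and the shape differ from those of Bulgarian solitaire, because the leader must be sampled before it can be replaced.

Several cases remain open. With unequal inferior reward probabilities, the quantity $\bar d$ in (5) becomes a second unknown, and our contraction argument does not apply. For $M>1$ we have the order of $T_\theta$ for $\theta<1$ but not its constant, since imperfect actions may also have to be inspected. The fixed tie rule is used in Lemmas 3 and 4 and in the description of the reigns, and we make no claim when ties are broken afresh at random.
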